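# Precision is nondeterministic space: a tight lower bound for robust piecewise affine maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time system is *robust at precision p* if, for all rational points $x,y$ of total size $n$, perturbations of magnitude $2^{-p(n)}$ do not change whether $y$ is reachable from $x$. Blanc and Bournez proved that reachability is in PSPACE for Lipschitz, polynomial time computable systems on a box that are robust at polynomial precision. Their algorithm goes through Savitch's theorem, and so squares the precision.

We prove a matching lower bound. Let $s(n)\ge n$ be nondecreasing and space constructible. Every language in NSPACE($s$) reduces, with instances of linear size, to reachability for a fixed continuous piecewise affine map of a 23-dimensional cube that is robust at precision $Cs(Cn)$, for some constant $C$. Robustness holds at all pairs of rational points, including those that encode no computation.

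For such maps and integers $k\ge1$, precision $O(n^k)$ therefore characterizes NSPACE($n^k$). Linear precision gives the context-sensitive languages, and the square can be improved exactly when Savitch's theorem can. In contrast, a continuous piecewise affine map of a box that is robust at all pairs of *real* points has polynomial time reachability.

## I. Introduction

Reachability is undecidable for piecewise affine maps (PAMs) [15], [17]. Asarin and Bouajjani [3] showed that it is decidable when arbitrarily small perturbations leave it unchanged. Blanc and Bournez [6] made this quantitative, and proposed that the space used by a dynamical system is the precision it needs.

*Motivation related to verification.* For a PAM that is robust at precision $p$, the method of [6] decides reachability in space $O(p^2)$. Since the system is deterministic and robust, one might hope to simulate it with $O(p)$ bits instead. We show that, already for linear $p$, deciding reachability in that space would give DSPACE($n$) = NSPACE($n$).

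*Motivation related to models of computation.* The definition in [6] quantifies over all pairs of rational points, and the usual embeddings of Turing machines do not satisfy it. Suppose that a machine can move right over some letter, changing neither the letter nor its state. The tape filled with that letter is then coded by a rational fixed point. An arbitrarily small perturbation plants another letter far to the right. The head eventually finds it, and the system has reached a different rational point. A lower bound under this definition must therefore control the trajectories that encode nothing.

*Related work and main results.* It is stated in [6] that every PSPACE language reduces to reachability for a polynomially robust PAM. The argument given there follows the trajectories of encoded inputs, and the last section of [6] notes that robustness at arbitrary points is missing from a related continuous time embedding. Blanc [5] gives detailed PSPACE-hardness results for smooth dynamics. There, robustness is verified from the encoded initial configuration to a ball around the accepting one [5, Corollary 24]. Continuous time characterizations of polynomial space appear in [7], [9]. In particular, Bournez [9] simulates a deterministic machine, from a prescribed initial point, with precision linear in its space. Bazille, Bournez, Gomaa and Pouly [4] prove PSPACE-completeness for rounded PAMs given as input.

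Our result goes beyond these in two ways: it reaches *nondeterministic* space with a linear loss, and it has robustness at *every* rational pair. The map is total and continuous, so it also meets all the hypotheses of the upper bound in [6].

**Theorem 1 (Nondeterministic space ⇒ precision).** *Let $s(n)\ge\max(n,1)$ be nondecreasing and space constructible, and let $L\subseteq\{0,1\}^*$ be in NSPACE($s$). There are a continuous PAM $F$ from a cube in $\mathbb R^{23}$ to itself, a constant $C$, and rational points $y^*$ and $x_w$ (one for each word $w$) such that:*

1. *$F$ is robust at precision $Cs(Cn)$;*
2. *$w\in L$ if and only if $y^*$ is reachable from $x_w$;*
3. *$x_w$ has size $O(|w|+1)$ and is computable in polynomial time and linear space.*

Section II contains the arithmetic lemmas. Section III explains, on perturbed Turing machines, where the nondeterminism comes from. Section IV builds a sequence of piecewise affine instructions that is robust wherever it is started. Section V makes one map execute this sequence, and proves Theorem 1. Section VI derives the characterization and its consequences. Section VII shows that rational pairs cannot be replaced by real pairs.

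Several ingredients are classical: stack encodings [15], [17], read-once certificates [2], and tilings [12]. Controlling a machine from arbitrary configurations goes back to Hooper [13], and sending invalid states of a continuous PAM to a sink goes back to [8]. Braverman [10] uses irrational invariant subspaces to distinguish rational from real termination of linear loops. Lemma 2 is an elementary finite form of the fact that irrational automatic numbers are not Liouville [1].

*Preliminaries.* We use the sup norm and write $[x]_a^b=\max(a,\min(x,b))$, coordinatewise for vectors. A PAM has finitely many rational polyhedral pieces and rational coefficients. Continuous PAMs are closed under composition, max and min.

For $F:X\to X$, an *$\varepsilon$-trajectory* from $x$ is a sequence in $X$ with $\tilde x_0=x$ and $\|\tilde x_{t+1}-F(\tilde x_t)\|<\varepsilon$. We write $R^F(x,y)$ if the orbit of $x$ contains $y$, and $R^F_\varepsilon(x,y)$ if some $\varepsilon$-trajectory from $x$ does. Put $R^F_\omega=\bigcap_\varepsilon R^F_\varepsilon$, and let $\ell(\cdot)$ denote binary size. We say that $F$ is *robust at precision $p$* if, for all rational $x,y\in X$,
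$$R^F(x,y)\iff R^F_{\varepsilon}(x,y),\qquad \varepsilon=2^{-p(\ell(x)+\ell(y))}.$$
This is the condition $R=R_{\{p\}}$ of [6].

The *denominator* of a rational vector $x$ is the least common denominator of its coordinates. It is at most $2^{\ell(x)}$. Constants in $O(\cdot)$ depend only on the fixed machines and maps. We use three elementary facts.

- **(P1)** Points with denominators $q,q'$ at distance less than $1/(qq')$ are equal.
- **(P2)** A continuous PAM on a box is Lipschitz, and sends $q^{-1}\mathbb Z^d$ into $(Dq)^{-1}\mathbb Z^d$ for a fixed integer $D$. Hence, if we apply $O(r)$ maps from a fixed finite family to a point of denominator $2^{O(r)}$, the result has denominator $2^{O(r)}$. Errors of size $\eta$ at each step move this result by at most $2^{O(r)}\eta$.
- **(P3)** Given continuous PAMs $G_i$ on a box and finitely many disjoint closed rational sub-boxes $X_i$, some continuous PAM equals $G_i$ on $X_i$ for every $i$. Indeed, take $\max_i(G_i-\Lambda\operatorname{dist}(\cdot,X_i))$ in each coordinate, with $\Lambda$ large.

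## II. About rational orbits

Let $\theta(j)$ be the parity of the sum of the binary digits of $j$, so that $\theta=01101001\cdots$ is the Thue–Morse sequence. Let $\theta^{[e]}$ be obtained by repeating each letter $e$ times.

**Lemma 2.** *Let $r,e\ge1$ and $T\ge16(r+e)$. Let $b_0\cdots b_{T-1}$ be a factor of $\theta^{[e]}$, or the mirror image of one. If $x_0$ has denominator at most $2^r$ and $x_{i+1}=4x_i-b_i$, then $\{x_0,\dots,x_T\}$ has diameter at least 1.*

*Proof.* Let $E$ be the least number of the form $e2^k$, $k\ge0$, with $E\ge r$. Then $T\ge8E$. The sequence $\theta^{[e]}$ is a concatenation of blocks of the form $\bar VVV\bar V$, where $|V|=E$ and the bar denotes complement. Mirror images of such blocks have the same form, so $b$ contains one.

Thus $V$ occurs in $b$ at two positions $i,j$, followed by different letters. If $x_i\ne x_j$, then $|x_{i+E}-x_{j+E}|\ge4^E2^{-r}\ge1$. If $x_i=x_j$, then $|x_{i+E+1}-x_{j+E+1}|=1$. ∎

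Running the recurrence backwards gives the following version.

**Lemma 3.** *Let $r\ge1$ and $T=16(r+2)$. Let $b_1\cdots b_T$ be a factor of $\theta$, and let $0<a\le2$. Suppose that reals $y_0,\dots,y_T$ all lie within $\delta$ of $[0,a/3]$ and satisfy*
$$|y_i-(y_{i-1}+ab_i)/4|\le\delta\qquad(1\le i\le T).$$
*If $(a,y_T)$ is rational with denominator at most $2^r$, then $\delta\ge4^{-T-2}2^{-r}$.*

*Proof.* The number $x_0=y_T/a$ has denominator at most $2^{r+1}$. Put $x_{i+1}=4x_i-b_{T-i}$. By induction, $|ax_i-y_{T-i}|\le\frac43(4^i-1)\delta$. Since $a\ge2^{-r}$, every $x_i$ is within $4^{T+1}2^r\delta$ of $[0,1/3]$. By Lemma 2, this bound is at least $1/3$. ∎

We also need a linear map that has nonzero bounded orbits, none of them rational. The polynomial
$$X^4-X^3-X^2-X+1=(X^2-\mu_+X+1)(X^2-\mu_-X+1),\qquad\mu_\pm=\tfrac{1\pm\sqrt{13}}2,$$
is irreducible over $\mathbb Q$, because it is irreducible modulo 2. It has a real root $\lambda>1$ and two nonreal roots of modulus 1. Let $A$ be the integer matrix of multiplication by $\lambda$ in the basis $1,\lambda,\lambda^2,\lambda^3$.

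On the plane $\ker(A^2-\mu_-A+I)$, the map $A$ is conjugate to a rotation. So we can fix $\zeta\in\mathbb Q(\sqrt{13})^4$ and an integer $H$ with $3\le\|A^t\zeta\|\le H-1$ for all $t$. Fix an integer $M\ge\max(H,\|A\|^6)$. For $m\ge1$, truncate $\zeta$ to
$$\zeta_m=\sum_{i=1}^m d_iM^{-i},\qquad d_i\in\{-M^2,\dots,M^2\}^4,\qquad\|\zeta_m-\zeta\|\le M^{-m}.$$
The digits are computable in polynomial time and space $O(m)$, using integer square roots.

**Lemma 4.**

*(a) For $0\le t\le2m+4$, we have $2\le\|A^t\zeta_m\|\le H$.*

*(b) Let $r\ge1$, and let $z\in\mathbb Q^4\setminus\{0\}$ have denominator at most $2^r$. If $\|A^tz\|\le H+1$ for $0\le t\le T$, then $T=O(r)$.*

*Proof.* For (a), note that $\|A\|^{2m+4}M^{-m}\le1$.

For (b), put $\varphi(z)=\sum_{i=0}^3z_i\lambda^i$, and let $q$ be the denominator of $z$. Then $q\varphi(z)$ is a nonzero algebraic integer. Its images under the three other embeddings of $\mathbb Q(\lambda)$ are $O(q)$, and its norm is a nonzero integer. Hence $|\varphi(z)|=\Omega(q^{-4})$. On the other hand, $\lambda^T|\varphi(z)|=|\varphi(A^Tz)|=O(1)$. ∎

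## III. Turing machines

From now on, $s$ is as in Theorem 1. The $n$-perturbed version of a deterministic machine $\mathcal M$ may rewrite, before each transition, the cells at distance more than $n$ from the head [3]. Let $L_{\{f\}}(\mathcal M)$ be the set of words $w$ accepted by some run of the $f(|w|)$-perturbed version. The following refines the characterization of PSPACE by such machines in [6].

**Theorem 5 (Robust window ⇔ nondeterministic space).** *$L\in\mathrm{NSPACE}(s)$ if and only if $L=L(\mathcal M)=L_{\{Cs\}}(\mathcal M)$ for some deterministic machine $\mathcal M$ and constant $C$.*

*Proof.* (⇐) Store the cells within distance $Cs(|w|)$ of the head, and guess each letter that enters this window.

(⇒) Let $\mathcal N$ accept $L$ nondeterministically in space $s$. The machine $\mathcal M$ has two tracks. On the first it runs a deterministic *prover*, which searches for an accepting run of $\mathcal N$ and announces its moves through its control state. On the second it keeps a delimited block of $O(s)$ cells, holding a configuration of $\mathcal N$, initially the starting one.

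The left end of the block marks the prover's head, and the block is shifted whenever that head moves. Each announced move is applied to the block if it is legal. The machine accepts when the block holds an accepting configuration.

Without noise, $\mathcal M$ accepts $L$. For large $C$, the block is inside the protected window at all times, including during its construction. Noise can corrupt the prover, but the block still follows a run of $\mathcal N$. So no word outside $L$ is accepted. ∎

The exact computation may thus use far more memory than the noise allows, provided its result is checked in protected memory. The next two sections make this work from every rational point.

## IV. Embedding a prover and a verifier

Fix $L\in\mathrm{NSPACE}(s)$.

### A. Instructions

A stack $a_1a_2\cdots a_m$ over $\{1,\dots,\gamma\}$ is coded by $\sum_ia_iB^{1-i}$, where $B=8\gamma+1$. The code is within $1/8$ of the top letter, taken to be 0 for the empty stack. Pushing $a$ is $x\mapsto a+x/B$, and popping it is $x\mapsto B(x-a)$. A configuration of a two-stack machine is thus a point of $\mathbb R^3$ near the integer triple formed by its state and top letters. By (P3), a continuous PAM performs the corresponding affine transition on the box of radius $1/3$ around each triple.

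We use the standard tiling form of nondeterministic space [12]. There is a finite set of Wang tiles such that $w\in L$ if and only if a certain rectangle with prescribed boundary colours can be tiled. The rectangle has width $O(s(|w|))$ and height $2^{O(s(|w|))}$. Its dimensions and boundary colours are computable in space $O(s(|w|))$. We take colours to be binary words of one fixed length.

Let $\Pi$ be a deterministic two-stack machine that, given $w$ and a position in the rectangle, halts within $2^{O(s(|w|))}$ steps. Each of its states names a tile. If $w\in L$, the halting state names the tile at the given position in one fixed tiling, found by searching the graph of rows. Halted configurations stay fixed.

The *data vector* is
$$v=(\xi_0,\xi_1,\xi_2,\ g_0,g_1,g_2,\ f_0,f_1,\ \alpha,\beta,\tau)\in[-W,W]^{11},$$
where $W$ is a large integer, fixed in Section V. The triple $\xi$ holds a configuration of $\Pi$, with state $\xi_0$.

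To *signal* a number $x$ is to set $\alpha:=[\max(\alpha,x)]_0^1$. On a register $x$ among the $g_i$ and $f_i$, we have three operations, where $d$ is a bit:

- *clear*: $x:=0$;
- *push $d$*: $x:=(x+d)/4$;
- *pop $d$*: $x:=4x-d$, and then signal $6\operatorname{dist}(x,[0,1/3])$.

A pop is told which bit to expect, and signals if it was wrong.

An *instruction* is a finite composition of operations such as these, followed by $[\cdot]_{-W}^W$. Only finitely many instructions will occur, all of them continuous PAMs. An *$\eta$-run* of $I_1\cdots I_n$ from $v$ is a sequence in the cube with $\|\tilde v_0-v\|\le\eta$ and $\|\tilde v_k-I_k(\tilde v_{k-1})\|\le\eta$. The *exact run* has $\eta=0$.

### B. Checking a tiling

We define a sequence $V_w$ of instructions. It scans the rows from bottom to top, in alternating directions. The registers $g_0,g_1$ serve in turn as the *old* and the *new* register. The bits of a colour are always popped in the reverse of the order in which they are pushed.

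At the start, $V_w$ clears the old register and pushes the bottom boundary on it, in the direction opposite to that of the first row. Before each row, it clears the new register and $g_2$, and pushes the boundary colour of the entry side on $g_2$. At each position it does the following.

1. It resets $\xi$, pushes $w$ and the position on the input stack of $\Pi$, and performs enough steps for $\Pi$ to halt.
2. In a single instruction, it signals three times the distance from $\xi_0$ to the set of states, and uses the tile named by $\xi_0$. It pops the bottom colour from the old register and pushes the top colour on the new one. It pops the entry colour from $g_2$, clears $g_2$, and pushes the exit colour on it.

By (P3), the bits in item 2 can be taken to be continuous piecewise affine functions of $\xi_0$, constant within distance $1/3$ of each state. After each row, $V_w$ pops the boundary colour of the exit side from $g_2$. At the very end, it pops the top boundary from the register filled last.

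**Lemma 6.** *If $w\in L$, all signals of the exact run of $V_w$ are zero, from any starting point. Conversely, there is a constant $c$ such that, if $\eta\le2^{-cs(|w|)}$ and some $\eta$-run of $V_w$ has all its signals less than 1, then $w\in L$.*

*Proof.* The first claim holds because every register is reset before it is used.

In the second case, $\xi_0$ is within $1/3$ of a state whenever it is read, so the run selects a tile at each position. After being cleared, a register $g_i$ undergoes $O(s)$ pushes and as many pops, spread over $2^{O(s)}$ instructions. Up to and including the first wrong pop, it is therefore within $2^{O(s)}\eta<1/2$ of the value obtained by performing the same operations exactly.

That value lies in $[0,1/3]$ as long as the popped bits are right. After the first wrong one, it is at distance at least $2/3$ from this interval, which would produce a signal of at least 1. Hence all colours match. ∎

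### C. The schedule

Choose an integer constant $c'\ge1$ with $|V_w|\le2^K$, where $K=K(|w|)=c's(|w|)$. Pad $V_w$ to length $2^K$ with identities. The *schedule* $\Sigma_w$ consists of:

- blocks $0,\dots,K$, where block $i$ has $2^i$ instructions;
- then $2^{K+1}$ *idle* instructions;
- then one *final* instruction, which sets every coordinate except $\alpha,\beta$ to zero.

Instruction $j$ of block $i$, for $0\le j<2^i$, pops $\theta(j)$ from $f_{i\bmod2}$. It clears the other register $f_{(i+1)\bmod2}$ if $j=0$. It then pushes $\theta(2^{i+1}-1-2j)$ and $\theta(2^{i+1}-2-2j)$ on that register. So a complete block prepares exactly the bits that the next block pops. In block $K$, instruction $j$ also performs instruction $j$ of $V_w$.

Number the instructions of $\Sigma_w$ from 0. Unless it is final, instruction number $k$ ends with
$$\alpha:=[\alpha]_0^1,\qquad\beta:=\Big[\frac{\beta+\theta(k)\alpha}4\Big]_0^{\alpha/3},\qquad\tau:=\Big[\frac{\tau+\theta(k)}4\Big]_0^{1/3}.\tag{1}$$
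Idle instructions do nothing else.

The schedule has length $2^{K+2}$, and its $k$-th instruction is computable in space $O(s(|w|))$. By Lemma 6 and $\theta(0)=0$,
$$\text{the exact run of }\Sigma_w\text{ from }0\text{ ends at }0\iff w\in L.\tag{2}$$

The added registers have separate roles. During the run, $\tau$ keeps the state away from rationals of small denominator. At the end, the ratio $\beta/\alpha$ does the same, unless $\alpha=0$. The registers $f_0,f_1$ quickly expose a run that starts in the middle of a long computation from a point of small denominator.

**Proposition 7 (The schedule is robust from anywhere).** *There is a constant $c_0$ with the following property. Let $r\ge s(|w|)$ and $\eta\le2^{-c_0r}$, and let $J$ be a factor of $\Sigma_w$. Let $v,y$ be rational with denominators at most $2^r$. If some $\eta$-run of $J$ from $v$ ends at $y$, then so does the exact run.*

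*Proof.* The constant $c_0$ is chosen last. Put $T=16(r+2)$. If $|J|\le2T+2$, use (P1) and (P2). So assume $|J|\ge2T+3$.

*Claim 1: $J$ contains the final instruction.* Otherwise, by (1), the last $T+1$ values of $\tau$ in the $\eta$-run satisfy the hypotheses of Lemma 3 with $a=1$ and $\delta=2\eta$. This is impossible for large $c_0$.

*Claim 2: $y=0$.* Let $a$ be the $\alpha$-coordinate of $y$. We have $-2\eta\le a\le1+2\eta$, so $0\le a\le2$ by (P1).

At least half of the nonfinal instructions of any suffix of $\Sigma_w$ are idle. Hence the last $T+1$ nonfinal instructions of $J$ are idle. After the first of them, $\alpha$ stays within $O(T\eta)$ of $a$. Consider the values of $\beta$ after these $T+1$ instructions, and replace the last one by the $\beta$-coordinate of $y$. If $a>0$, they satisfy the hypotheses of Lemma 3 with $\delta=O(T\eta)$, which is again impossible.

So $a=0$. By (1) and the final instruction, every coordinate of $y$ is now $O(\eta)$, and is zero by (P1).

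*Claim 3: the exact run ends at 0.* Along the $\eta$-run, $\min(1,\alpha)$ decreases by at most $\eta$ per instruction. Since $\alpha$ ends at 0, all its values, and all signals of this run, are at most $(|J|+1)\eta\le2^{O(r)}\eta$.

In the exact run, $\alpha\ge0$ after the first instruction. By (P1) and (P2), the exact run therefore has $\alpha=0$ after each of its first $O(r)$ instructions, and their signals are zero. The constant in this $O(r)$ can be prescribed before $c_0$ is chosen. We show that no positive signal occurs later.

This is clear if $J$ begins among the idle instructions. Suppose that it begins in block $i$. By Lemma 2, at most $16(\rho+1)$ consecutive letters of $\theta$ can be popped with zero signal from a number of denominator at most $2^\rho$. So $J$ has at most $n_1=16(r+1)$ instructions in block $i$. After them, the other register has denominator at most $2^{r+4n_1}$. Hence block $i+1$, if it exists, has at most $16(r+4n_1+1)=O(r)$ instructions.

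If $i\ge K-1$, no signals remain. Otherwise $J$ contains blocks $i+1,\dots,K$ in full. In the exact run, blocks $i+2,\dots,K$ then pop the right bits from $f_0$ and $f_1$. Moreover, the $\eta$-run executes all of $V_w$ with signals less than 1. By Lemma 6 we get $w\in L$, and then the exact run of $V_w$ has only zero signals.

Thus $\alpha=0$ until the end of the exact run. By (1), $\beta=0$ as well, and the final instruction clears the other coordinates. ∎

## V. Discrete time dynamical systems

We need a clock that issues $\Sigma_w$. From an arbitrary rational point, it must issue essentially a factor of some schedule, and then stop. It must also be insensitive to noise, although it runs for exponentially many steps.

### A. The clock

The clock is a two-stack machine that holds a word of $m$ cells. We call $m$ the *width*. The word has the following tracks:

- a read-only input track, whose longest prefix over $\{0,1\}$ is called $w$;
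- two binary counters $0\le k<2^m$ and $0\le j<2^{\kappa m}$, where $\kappa$ is a constant;
- digits $d_1,\dots,d_m\in\{-M^2,\dots,M^2\}^4$;
- the work tape of an auxiliary machine $\mathcal U$.

Put $\sigma=K(|w|)+3$. Given $m,w,k$, the machine $\mathcal U$ computes the digits of $\zeta_m$ and one of three *verdicts*:

- *wait*, if $m<\sigma$;
- *issue instruction number $k$ of $\Sigma_w$*, if $m=\sigma$ and $k<|\Sigma_w|$;
- *halt*, otherwise.

This takes space $O(m)$. In particular, to compare $\sigma$ with $m$, abort the computation of $s(|w|)$ when it exceeds a suitable multiple of $m$ cells. With a large work alphabet, $\mathcal U$ fits in $m$ cells. It does not read $j$, so we can choose $\kappa$ such that it finishes within $2^{\kappa m}-2$ steps.

In a *pass*, the clock moves the word letter by letter from the right stack to the left one, and then back, rewriting it on the way. Counting the two steps that find an empty stack, a pass has $2m+2$ steps. It does three things:

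- it simulates one step of $\mathcal U$, acting in some fixed way if the work track is malformed;
- it increments $2^{\kappa m}k+j$ modulo $2^{(\kappa+1)m}$, treating $j$ on the way out and $k$ on the way back;
- it computes $\theta$ of the new counter value. This *parity bit* is kept in the control state throughout the next pass.

A *round* ends with the pass in which $j$ returns to 0. That pass copies the digits computed by $\mathcal U$ to the digit track and restarts $\mathcal U$. Its last step carries out the verdict, or halts if there is none or if $m=0$. When $k$ also returns to 0, the pass appends a cell at the right end, with blank input and with zero counter bits and digit. Between passes, the control state retains only the parity bit and the state of $\mathcal U$.

We represent the clock by $u=(q,u_L,u_R,z,z')\in\mathbb R^{11}$. Here $q\in\{1,2,\dots\}$ is the state, $u_L,u_R$ are the codes of the stacks, and $z,z'\in\mathbb R^4$. Each transition is an affine map of $u$, with the following conventions.

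1. The coordinate $q$ is overwritten by a constant. So is a stack that is found empty: it becomes 0, or the code of the appended cell.
2. Each time a letter is moved back to the right stack, $z':=(z'+d)/M$, where $d$ is its digit after rewriting.
3. At the last step of a pass, $(z,z'):=(z',0)$. At every other step, $z:=Az$.
4. A halting transition sets $u:=0$ instead.

A complete pass thus loads $\sum d_iM^{-i}$ into $z$, for use in the next pass. By Lemma 4, requiring $z$ to remain bounded and nonzero limits the length of a pass, even when a stack codes an infinite word.

### B. The map

Let $\mathcal K$ be the set of integer triples (state, left top, right top). By (P3), choose continuous PAMs $G(u,v)$ and $b(u)\in[0,1]$ as follows.

- When $(q,u_L,u_R)$ is within $1/3$ of a triple of $\mathcal K$, the map $G$ applies that triple's transition to $u$. It applies the issued instruction to $v$, or the identity if there is none. The value $b(u)$ is the parity bit.
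- When $(q,u_L,u_R)$ is within $1/3$ of $(0,0,0)$, we set $G=0$.

Define the *penalty*
$$\pi(u)=\Big[\max\big(32\operatorname{dist}((q,u_L,u_R),\mathcal K)-5,\ \ 7-4\|z\|,\ \ 4(\|z\|-H)-1\big)\Big]_{-1}^{3}.$$
It equals $-1$ if the distance is at most $1/8$ and $2\le\|z\|\le H$. If it is less than 1, then the distance is less than $1/4$ and $1<\|z\|<H+\frac12$.

Take $W\ge2M$ so large that the cube contains all codes of configurations, and that the transitions keep $u$ in $[-W,W]^{11}$ whenever the distance is at most $1/3$, $\|z\|\le H+1$ and $\|z'\|\le W$. On $[-W,W]^{23}$, put
$$F(u,v,h)=\Big([G(u,v)]_{-\varrho}^{\varrho},\ \ \min\big(3,\max(4h-b(u),\pi(u))\big)\Big),\qquad\varrho=W\,[2-h]_0^1.$$
This is a continuous PAM of the cube. It is constant on $\{h\ge2\}$, with value the *sink* $o=(0,0,3)$. The coordinate $h$ is expanding at intermediate values. The parity bits prevent a rational orbit from staying there for long.

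### C. Trajectories from arbitrary rational points

Let $x_t=(u_t,v_t,h_t)$ be the orbit of a point of denominator at most $2^N$, where $N\ge1$. Let $t^*$ be the least $t\ge0$ with $h_{t+1}\ge1$, a priori possibly infinite. For $t<t^*$ we have $\pi(u_t)<1$ and $h_t<1/2$, so step $t$ is a transition of the clock. If $t^*$ is finite, then $h_{t^*+2}=3$ and $x_{t^*+3}=o$.

**Proposition 8.** *There are constants $c_1\ge1$ and $c_2$ such that the following hold, with $S=s(c_1N)$.*

*(a) We have $t^*\le2^{O(S)}$. The instructions issued before time $t^*$ are at most two arbitrary ones, followed by a factor of $\Sigma_w$ for some $w$ with $|w|\le c_1N$.*

*(b) For $t\le t^*$, the point $(u_t,h_t)$ has denominator $2^{O(S)}$. If $\varepsilon\le2^{-c_2S}$, every $\varepsilon$-trajectory from $x_0$ makes the same clock transitions before time $t^*$, with $\varrho=W$, and satisfies*
$$\|(\tilde u_t,\tilde h_t)-(u_t,h_t)\|\le2^{O(S)}\varepsilon\qquad(t\le t^*).$$

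*(c) Either $O(S)$ instructions are issued before time $t^*$, or $u_{t^*}=0$.*

*Proof.* We consider only steps $t<t^*$. Pass 0 is the initial, possibly incomplete, pass.

*Step 1: the symbolic behaviour.* By Lemma 4(b), pass 0 has $O(N)$ steps. It leaves a value of $z$ with denominator $2^{O(N)}$, so pass 1 also has $O(N)$ steps. If $t^*$ comes before the end of pass 1, then (a) holds with the empty factor.

Otherwise, pass 1 starts with an empty left stack, reads some word of $m_0\le c_1N$ letters, and overwrites whatever remains on the right stack. From then on, both stacks hold exact codes. The word determines $w$, and the counter and parity bit work correctly whatever its other tracks contain.

Pass 0, and the round that begins with pass 1, may each issue one arbitrary instruction. Call that round the first. Every later round starts $\mathcal U$ afresh, and obtains the right digits and verdict. So the clock waits until its width is at least $\sigma$, issues a possibly empty suffix of $\Sigma_w$, and halts, unless time $t^*$ interrupts it. The width never exceeds $\max(m_0,\sigma)+2=O(S)$. Since $\pi(0)=3$, time $t^*$ comes at the latest when the clock has halted. This proves (a).

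*Step 2: the coordinates $u$.* Let $P=O(S)$ bound the length of a pass. By conventions 1 and 3, the product of the linear parts of the transitions over two consecutive complete passes is zero. Hence the composition of any $3P$ consecutive transitions of our orbit is a constant map.

It follows that all $u_t$, together with $h_0$, have a common denominator $Q=2^{O(S)}$. By their defining formulas, $\pi(u_t)$ and $h_t$ then lie in $Q^{-1}\mathbb Z$. It also follows that, as long as an $\varepsilon$-trajectory makes the same transitions without clamping,
$$\|\tilde u_t-u_t\|+|\pi(\tilde u_t)-\pi(u_t)|+\varepsilon\le\delta,\qquad\delta=2^{O(S)}\varepsilon.\tag{3}$$

*Step 3: expansion of $h$ is short-lived.* Call step $t$ *free* if $4h_t-b(u_t)\ge\pi(u_t)$, and a *reset* otherwise. At a free step, $h_{t+1}=4h_t-b(u_t)$ and $-1/4\le h_t<1/2$.

From pass 2 on, the bits $b(u_t)$ during the passes of a given width $m$ form a factor of $\theta^{[2m+2]}$. By Lemma 2, there are at most $O(\log Q+m)=O(S)$ consecutive free steps at that width.

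The full time spent at width $m$ is $(2m+2)2^{(\kappa+1)m}$, which more than doubles when $m$ increases by one. So the widths entirely covered by a sequence of free steps contribute $O(S)$ steps in total. Adding the two partly covered widths and passes 0 and 1, every sequence of consecutive free steps has length at most $P'=O(S)$.

*Step 4: the error in $h$.* We show by induction on $t\le t^*$ that (3) holds and that
$$e_t:=|\tilde h_t-h_t|\le4^{P'+1}\delta.$$
For large $c_2$, these bounds at a time $t<t^*$ put the perturbed triple in the same box as the exact one, with $\|\tilde z_t\|\le H+1$ and $\tilde h_t\le1$. So both trajectories make the same transition without clamping, and (3) persists.

At a free step, $e_{t+1}\le4e_t+\delta$. At a reset, $\pi(u_t)$ exceeds $4h_t-b(u_t)$ by at least $1/Q$. This is more than $4e_t+\delta$ for large $c_2$. The penalty therefore also attains the maximum on the perturbed trajectory, and $e_{t+1}\le\delta$. Together with $e_0=0$ and Step 3, this completes the induction and proves (b).

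*Step 5: how the orbit ends.* At most three instructions are issued up to the end of the second round. If $t^*$ comes at most $P'$ steps later, the first alternative of (c) holds.

Suppose that it does not. After the second round, each pass starts with $z=\zeta_m$ for some $m$, and has width $m$ or $m+1$. By Lemma 4(a), the penalty is $-1$ until the clock halts. By Step 3 a reset occurs in this period, and gives $h=-1$. This value persists while $u\ne0$. Since $h_{t^*+1}\ge1$, we must have $u_{t^*}=0$. ∎

### D. Proof of Theorem 1

*The reduction.* Given $w$, let $m=|w|+1\le\sigma$. Define $x_w$ by placing the clock at the beginning of a round, with input $w$, width $m$, zero counters, and the digits of $\zeta_m$. Take $z=\zeta_m$, $z'=0$, $v=0$ and $h=-1$. Item 3 of the theorem is immediate.

On this orbit, $\pi=h=-1$ before the clock halts. The clock issues all of $\Sigma_w$ and halts at a point $(0,v,-1)$, which is then sent to $o$. At all earlier times, $q\ne0$. By (2), the orbit contains $y^*=(0,0,-1)$ if and only if $w\in L$.

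*Robustness.* Let $x,y$ be any rational points of the cube. Put $N=\ell(x)+\ell(y)$ and $S=s(c_1N)\ge N$. Let $\varepsilon\le2^{-CS}$, where $C\ge c_1$ is a large constant. Suppose that an $\varepsilon$-trajectory from $x$ has $\tilde x_t=y$. We show that $x_t=y$.

Before time $t^*$, the data vector moves by less than $\varepsilon$ at each step that issues no instruction. The total drift between instructions is therefore at most $t^*\varepsilon\le2^{O(S)}\varepsilon$.

*Case 1: $t\le t^*$.* The coordinates $u,h$ of $y$ and $x_t$ agree, by Proposition 8(b) and (P1). The instructions issued before time $t$ are at most two arbitrary ones, followed by a factor $J$ of $\Sigma_w$. Let $v$ be the exact data vector after the arbitrary ones. It has denominator $2^{O(N)}$.

Sample the perturbed data vector just before each instruction of $J$, and at time $t$. This gives an $\eta$-run of $J$ from $v$, with $\eta=2^{O(S)}\varepsilon$. Proposition 7, with $r=O(S)$, shows that the data coordinates of $y$ and $x_t$ agree too.

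*Case 2: $t>t^*$, and $O(S)$ instructions were issued.* By Proposition 8(b) and (P2), the points $x_{t^*},x_{t^*+1},x_{t^*+2}$ have denominators $2^{O(S)}$, and lie within $2^{O(S)}\varepsilon$ of their perturbed counterparts. In particular, $\tilde h_{t^*+2}\ge2$. At all later times, the exact orbit is at $o$ and the perturbed one is within $\varepsilon$ of $o$. So $x_t=y$ by (P1).

*Case 3: $t>t^*$, and $u_{t^*}=0$.* At both $x_{t^*}$ and $\tilde x_{t^*}$ we have $G=0$ and $\pi=3$. So $F$ sends both to $o$, whatever their data coordinates are. Hence $x_t=o$ and $\|y-o\|<\varepsilon$, and (P1) applies.

By Proposition 8(c), these cases are exhaustive. Since $Cs(CN)\ge CS$, the map $F$ is robust at precision $Cs(Cn)$. ∎

## VI. Relating precision to nondeterministic space

The matching upper bound is the argument of [6], stopped before Savitch's theorem [18] is applied.

**Proposition 9.** *Let $F$ be a Lipschitz map from a rational box to itself, whose values at rational points are rational and computable in linear space. If $F$ is robust at a space constructible precision $p(n)\ge n$, then $R^F\in\mathrm{NSPACE}(p)$.*

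*Proof.* Let $\Lambda$ be an integer Lipschitz constant, and let $\varepsilon=2^{-p(\ell(x)+\ell(y))}$. Guess, one point at a time, an $\varepsilon$-trajectory from $x$ to $y$ whose intermediate points lie on a grid of mesh at most $\varepsilon/(2\Lambda+2)$. If $R^F(x,y)$ holds, rounding the orbit gives such a trajectory. Conversely, any such trajectory implies $R^F(x,y)$ by robustness. ∎

For an integer $k\ge1$, let $\mathcal F_k$ be the class of continuous PAMs from a rational box to itself that are robust at precision $Cn^k$ for some $C$. A *linear reduction* is one computable in linear space, with output of linear size. Such reductions preserve NSPACE($n^a$) and DSPACE($n^a$) for $a\ge1$. Theorem 1 and Proposition 9 give the next two statements.

**Corollary 10 (Precision $n^k$ ⇔ NSPACE($n^k$)).** *A language is in NSPACE($n^k$) if and only if it has a linear reduction to $R^F$ for some $F\in\mathcal F_k$. For $k=1$, these are the context-sensitive languages [16].*

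**Corollary 11 (Better verification ⇔ better Savitch).** *Let $a\ge k$. We have $R^F\in\mathrm{DSPACE}(n^a)$ for every $F\in\mathcal F_k$ if and only if $\mathrm{NSPACE}(n^k)\subseteq\mathrm{DSPACE}(n^a)$.*

The method of [6] gives $a=2k$. The case $a=k=1$ is Kuroda's question on determinizing linear bounded automata. There are also unconditional consequences.

**Corollary 12.**

1. *Some $F\in\mathcal F_1$ has a PSPACE-complete reachability relation.*
2. *For each $k\ge2$, some $F\in\mathcal F_k$ has $R^F\notin\mathrm{NSPACE}(n^a)$ for all $a<k$.*
3. *For every computable function $g$, some continuous PAM $F$ of a cube satisfies $R^F_\omega=R^F$ on rational pairs and has $R^F\notin\mathrm{DSPACE}(g)$.*

*Proof.* Apply Theorem 1 to a suitable language. For 1, take the true quantified Boolean formulas, which are decidable in linear space. For 2, take a language in $\mathrm{NSPACE}(n^k)\setminus\mathrm{NSPACE}(n^k/\log n)$, given by the nondeterministic space hierarchy theorem [14]. For 3, we may assume that $g$ is nondecreasing and $g(n)\ge n$. Take a decidable language outside $\mathrm{DSPACE}(g(n^2))$. It lies in NSPACE($s$) for some $s$ as in Theorem 1. ∎

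By the last item, the implication "robust ⇒ decidable" of [3], [6] cannot be strengthened to any computable complexity bound, even for continuous PAMs.

## VII. Robustness over the reals

The drawability results of [6] regard reachability as a relation on real points. For continuous PAMs, robustness in that sense is a much stronger condition.

**Theorem 13 (Robust at real pairs ⇒ PTIME).** *Let $F$ be a continuous PAM from a rational box $X$ to itself, with $R^F_\omega=R^F$ on all of $X\times X$. Then all orbits reach one and the same fixed point. On rational pairs, $R^F$ is decidable in polynomial time and linear space.*

*Proof.* We first note the following property of closed sets $Z\subseteq X$.

(∗) *If, for every $\delta>0$, some $\delta$-trajectory from $x$ meets $Z$, then the orbit of $x$ meets $Z$.*

Indeed, assume $x\notin Z$, and let $y\in Z$ be a limit point of the meeting points as $\delta\to0$. Moving the last point of each trajectory to $y$ gives $R^F_\omega(x,y)$, and hence $R^F(x,y)$.

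Let $o$ be a fixed point, which exists by Brouwer's theorem. We use trapping regions, as in Conley's theory [11]. Let $U_\varepsilon$ be the set of points reached at positive times by $\varepsilon$-trajectories from $o$. It is open in $X$, it contains $B(o,\varepsilon)\cap X$, and $F(\overline{U_\varepsilon})\subseteq U_\varepsilon$. By (∗), its diameter tends to 0 with $\varepsilon$.

The set $\Omega=\bigcup_tF^{-t}(U_\varepsilon)$ is open. It is also closed. Indeed, from a point of $\overline\Omega$, there are $\delta$-trajectories to the compact set $F(\overline{U_\varepsilon})$ for every $\delta$, and (∗) applies. Hence $\Omega=X$, and by compactness $F^T(X)\subseteq U_\varepsilon$ for some $T$. Thus $F^t\to o$ uniformly. By (∗) with $Z=\{o\}$, every orbit reaches $o$. In particular, $o$ is rational.

In a small ball $B(o,\rho)$, the box coincides with a cone with apex $o$, and
$$F(o+\nu v)-o=\nu\,(F(o+v)-o)\qquad(0\le\nu\le1).$$
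Choose $\varepsilon<\rho$ with $U_\varepsilon\subseteq B(o,\rho)$, and $T$ with $F^T(X)\subseteq B(o,\varepsilon/4)$. Given $x\in X$ with $0<\|x-o\|\le\varepsilon/2$, write $x=o+\nu v$ with $\|v\|=\varepsilon/2$. The orbit of $o+v$ stays in $U_\varepsilon$, so
$$\|F^T(x)-o\|\le\nu\varepsilon/4=\|x-o\|/2.$$
Convergence to $o$ is therefore uniformly exponential.

The target $o$ is always reachable. A rational target $y\ne o$ is at distance at least $2^{-O(\ell(y))}$ from $o$, so it can only be reached in the first $O(\ell(y))$ steps. By (P2), these steps can be computed exactly in polynomial time and linear space. ∎

Theorem 1 therefore fails for every language outside DSPACE($n$) if $R^F_\omega=R^F$ is also required at real pairs. We have not tried to minimize the dimension 23. We also leave open whether an analogue of Theorem 1 holds for analytic maps or polynomial differential equations.
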